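\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\BF}{BF^{n}_{\bs,\bs_0}}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\Large\bf A Short Proof of Bayes Factor Consistency for Variable Selection in the Gaussian Process Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukhopadhyay and Bhattacharya proved, under three assumptions, that in Gaussian process regression the Bayes factor of a wrong set of covariates against the true set tends to zero exponentially fast, almost surely. The number of covariates may grow like any power of the sample size.

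We give a self-contained proof of their theorem in about a page. It rests on the fact that the difference between the log-Bayes factor and an independent copy of it is, conditionally, a single univariate normal variable. The proof does not use the third assumption. It shows that the log-Bayes factor is almost surely asymptotic to minus the Kullback--Leibler divergence, and it extends at once to $e^{o(n)}$ competing models.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

In Bayesian variable selection, two sets of covariates are commonly compared through their Bayes factor \citep{KR95}. A basic requirement is that the comparison eventually favour the true set; \citet{CK16} survey what is known about this. For dependent data, \citet{CMB17} obtain almost sure limits from the theory of \citet{Shalizi09}, in which almost sure convergence of the normalized log-likelihood ratio is one of the hypotheses. \citet{JT21} prove posterior selection consistency for Gaussian process regression with a fixed true function of finite smoothness.

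\citet{MB22}, henceforth MB, study the case in which the data follow the Gaussian marginal law of the true model and there are $p=O(n^r)$ covariates. Their main theorem (Theorem 1 of MB) says that the scaled log-Bayes factor has, almost surely, a negative and nonrandom upper limit. The only earlier proof known to us is theirs. It splits the centred log-Bayes factor into three terms and bounds the fourth moment of each. The first term needs the formulas for the first four moments of a Gaussian quadratic form. The second needs an eigenvalue inequality for matrix products and a growth condition on the prior means. The third needs a moment inequality for sums of independent variables.

The proof given here needs none of these, and keeps the log-Bayes factor in one piece. We subtract an independent copy and factor the resulting differences of squares. What remains is an inner product in which one vector is standard normal and independent of the other. Two univariate normal integrals then give an exponential tail bound that holds for every pair of models, and the theorem follows from the Borel--Cantelli lemma.

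The device of taking an independent copy and rotating the pair is classical. It underlies the Maurey--Pisier proof of Gaussian concentration \citep{Pisier86} and the decoupling of Gaussian chaos \citep{AG93}; see Section 3 of \citet{BMM26} for a recent use of the same factorization. Integrating out one of the two vectors conditionally on the other is also standard \citep{RV13}. Sharper tail bounds for Gaussian quadratic forms are known \citep{LM00,Bechar09}, and we claim no new concentration phenomenon. The limit we obtain is a relative entropy analogue of the equipartition theorem of \citet{CP89} for nonstationary Gaussian processes. For centred stationary processes, \citet{FAI25} analyze the same log-likelihood ratio through a central limit theorem. None of these results is invoked below. Our contribution is to apply the device to the whole log-Bayes factor and to measure the error against the Kullback--Leibler divergence itself, which shortens the proof and removes an assumption.

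Section \ref{sec:setup} fixes the notation, and Section \ref{sec:as} contains the theorem and its entire proof. Section \ref{sec:illustrations} gives examples. Section \ref{sec:many} treats many competing models simultaneously, and Section \ref{sec:conclusion} concludes.

\section{Setup for Bayes factor based variable selection}
\label{sec:setup}

We work in the setting of MB. There are responses $\by_n=(y_1,\ldots,y_n)^T$ and nonrandom covariate vectors $\bx_1,\ldots,\bx_n\in\mathbb R^p$, where $p=O(n^r)$ and $r>0$. For $\bs\subseteq\{1,\ldots,p\}$, write $\bx_{i,\bs}$ for the corresponding subvector of $\bx_i$. The model indexed by $\bs$ is
\[
y_i=f(\bx_{i,\bs})+\epsilon_i,\qquad \epsilon_i\stackrel{iid}{\sim}N(0,\sigma^2_\epsilon),
\]
with $\sigma^2_\epsilon>0$ known.

\subsection{The prior and the true model}

Give $f$ a Gaussian process prior, independent of the errors. Let $\bmu_{\bs}$ and $\Sigma_{\bs}$ be the prior mean vector and covariance matrix of its values at the $n$ design points. Under model $\bs$, the marginal law of $\by_n$ is $N_n(\bmu_{\bs},V_{\bs})$, where $V_{\bs}=\sigma^2_\epsilon I_n+\Sigma_{\bs}$.

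For the true subset $\bs_0$ we denote the same quantities by $\bmu_0$, $\Sigma_0$ and $V_0$. All probabilities and expectations refer to the true model, under which $\by_n\sim N_n(\bmu_0,V_0)$. The vectors $\by_n$, $n\ge1$, are defined on one probability space. Nothing more is assumed about their joint law, so the priors may change with $n$.

\subsection{The Bayes factor}

The Bayes factor of $\bs$ against $\bs_0$ is the ratio of the two marginal densities:
\begin{equation}
\BF=\frac{|V_{\bs}|^{-1/2}\exp\{-\|V_{\bs}^{-1/2}(\by_n-\bmu_{\bs})\|^2/2\}}
{|V_0|^{-1/2}\exp\{-\|V_0^{-1/2}(\by_n-\bmu_0)\|^2/2\}}.
\label{eq:bf}
\end{equation}
Here $|\cdot|$ is the determinant and square roots are symmetric. We use $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The Kullback--Leibler divergence between the true and the competing marginal laws is
\[
K_{n,\bs}=-E\left(\log\BF\right).
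\]

\section{Almost sure behaviour of the log-Bayes factor}
\label{sec:as}

Put
\[
\Delta_{n,\bs}=(\bmu_{\bs}-\bmu_0)^TV_{\bs}^{-1}(\bmu_{\bs}-\bmu_0),\qquad
A_{n,\bs}=V_0V_{\bs}^{-1},\qquad
\Lambda_{n,\bs}=\max\{1,\lambda_{\max}(A_{n,\bs})\}.
\]
For $\bs\ne\bs_0$, MB assume that the following hold with some $\omega_{\bs}\in[0,1]$.
\begin{itemize}
\item[(A1)] $\liminf_n n^{-1-2r\omega_{\bs}}\Delta_{n,\bs}=\xi_{\bs}$ for some number $\xi_{\bs}>0$.
\item[(A2)] $\lambda_{\max}(A_{n,\bs})=O(n^{2r\omega_{\bs}})$.
\item[(A3)] $\|\bmu_{\bs}-\bmu_0\|^2=O(n^{1+b+2r\omega_{\bs}})$ for some $b<1/2$.
\end{itemize}
They also write (A2) with the bound $O(p^{2\omega_{\bs}})$, which implies the form above. We list (A3) only for comparison. The two results that precede the theorem require no assumptions.

From now on we drop the indices of $\Delta$, $A$, $\Lambda$ and $K$ when no confusion can arise. Set
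\[
\bz=V_0^{-1/2}(\by_n-\bmu_0),\qquad M=V_{\bs}^{-1/2}V_0^{1/2},\qquad \bu=V_{\bs}^{-1/2}(\bmu_{\bs}-\bmu_0).
\]
Then $\bz\sim N_n(\bzero,I_n)$ and $\|\bu\|^2=\Delta$. The matrix $M^TM=V_0^{-1/2}AV_0^{1/2}$ has the same eigenvalues $\lambda_1,\ldots,\lambda_n\in(0,\Lambda]$ as $A$. In this notation (\ref{eq:bf}) reads
\begin{equation}
\log\BF=\ell(\bz):=\tfrac12\left(\log|A|+\|\bz\|^2-\|M\bz-\bu\|^2\right).
\label{eq:ell}
\end{equation}
The first result is the usual formula for the divergence between two normal laws, which is also the starting point of MB.

\begin{result}
\label{res:mean}
$2K=\Delta+\sum_{i=1}^n(\lambda_i-1-\log\lambda_i)\ge\Delta$.
\end{result}

\begin{proof}
Take expectations in (\ref{eq:ell}), using $E\|\bz\|^2=n$ and $E\|M\bz-\bu\|^2=\sum_i\lambda_i+\Delta$. The inequality follows from $\log x\le x-1$.
\end{proof}

\begin{result}
\label{res:tail}
For every $n$ and every $0<\eta\le2$,
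\[
P\left\{\left|\log\BF+K\right|\ge\eta\,(n\Lambda+\Delta)\right\}\le2e^{-n\eta^2/8}.
\]
\end{result}

\begin{proof}
Let $\bz'$ be an independent copy of $\bz$. The vectors $\bv=(\bz-\bz')/\sqrt2$ and $\bw=(\bz+\bz')/\sqrt2$ are again independent and standard normal. Factoring the two differences of squares gives
\[
\ell(\bz)-\ell(\bz')=\bv^T\bh,\qquad\text{where}\quad \bh=(I_n-M^TM)\bw+\sqrt2\,M^T\bu.
\]
Given $\bw$, this difference therefore has the law $N(0,\|\bh\|^2)$. Since $\|I_n-M^TM\|\le\Lambda$ and $\|M^T\|^2\le\Lambda$,
\begin{equation}
\|\bh\|^2\le2\Lambda^2\|\bw\|^2+4\Lambda\Delta.
\label{eq:h}
\end{equation}
Write $m=n+\Delta/\Lambda$, and recall that $K=-E\ell(\bz')$. For $|\theta|\le1/2$,
\begin{align*}
E\,e^{\theta\{\ell(\bz)+K\}/\Lambda}
&\le E\,e^{\theta\{\ell(\bz)-\ell(\bz')\}/\Lambda}
&&\text{(Jensen's inequality in $\bz'$)}\\
&=E\,e^{\theta^2\|\bh\|^2/(2\Lambda^2)}
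&&\text{(conditioning on $\bw$)}\\
&\le(1-2\theta^2)^{-n/2}\,e^{2\theta^2\Delta/\Lambda}
&&\text{(by (\ref{eq:h}), as $\|\bw\|^2\sim\chi^2_n$)}\\
&\le e^{2\theta^2m}
&&\text{(as $(1-x)^{-1}\le e^{2x}$ on $[0,\tfrac12]$).}
\end{align*}
Take $\theta=\pm\eta/4$. By Markov's inequality, each of the two events $\pm\{\ell(\bz)+K\}\ge\eta\Lambda m$ has probability at most $e^{-\eta^2m/4+\eta^2m/8}\le e^{-n\eta^2/8}$.
\end{proof}

\begin{theorem}[Main theorem]
\label{thm:main}
Assume (A1) and (A2). Then $\log\BF/K_{n,\bs}\to-1$ almost surely, and
\begin{equation}
\limsup_n\frac{\log\BF}{n^{1+2r\omega_{\bs}}}\stackrel{a.s.}{=}-\delta_{\bs},
\qquad\text{where}\quad
\delta_{\bs}=\liminf_n\frac{K_{n,\bs}}{n^{1+2r\omega_{\bs}}}\ge\frac{\xi_{\bs}}2>0.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Result \ref{res:tail} and the Borel--Cantelli lemma, applied with $\eta=1,\frac12,\frac13,\ldots$, show that $\log\BF+K=o(n\Lambda+\Delta)$ almost surely. By (A2), (A1) and Result \ref{res:mean}, in that order,
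\[
n\Lambda=O(n^{1+2r\omega_{\bs}}),\qquad n^{1+2r\omega_{\bs}}=O(\Delta),\qquad \Delta\le2K.
\]
Hence $K>0$ for large $n$, and $\log\BF=-\{1+o(1)\}K$ almost surely. Dividing by $n^{1+2r\omega_{\bs}}$ and taking the upper limit gives the equality in (\ref{eq:main}). The bound on $\delta_{\bs}$ follows from $K\ge\Delta/2$ and (A1).
\end{proof}

\begin{remark}
\label{rem:same}
Statement (\ref{eq:main}) contains Theorem 1 of MB, with the same constant: their $\delta_{\bs}$ is minus the upper limit of the expected scaled log-Bayes factor. If $p$ is fixed and the assumptions hold with $\omega_{\bs}=0$ for every $\bs\ne\bs_0$, we may take the maximum over the finitely many models. This gives their fixed-$p$ statement,
\[
\max_{\bs\ne\bs_0}\limsup_n\frac1n\log\BF\stackrel{a.s.}{=}-\min_{\bs\ne\bs_0}\delta_{\bs}<0.
\]
\end{remark}

\begin{remark}
\label{rem:finite}
Both here and in MB, the value $\delta_{\bs}=\infty$ has to be allowed, because (A1)--(A3) do not exclude it (Section \ref{subsec:role}). The constant is finite whenever $\operatorname{tr}(\Sigma_{\bs})=O(n^{1+2r\omega_{\bs}})$. Indeed, $|V_0|\ge\sigma_\epsilon^{2n}$, so that
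\[
-\log|A|\le\log|I_n+\sigma_\epsilon^{-2}\Sigma_{\bs}|\le\sigma_\epsilon^{-2}\operatorname{tr}(\Sigma_{\bs}).
\]
Result \ref{res:mean} then gives $2K\le\Delta+n\Lambda+\sigma_\epsilon^{-2}\operatorname{tr}(\Sigma_{\bs})$, and finiteness follows from (A1) and (A2).
\end{remark}

\begin{remark}
\label{rem:A3}
MB use (A3) to control the variance $\|M^T\bu\|^2$ of the linear part of (\ref{eq:ell}). In (\ref{eq:h}) this quantity is bounded by $\Lambda\Delta$. No upper bound on $\Delta$ is then needed, since a large $\Delta$ also makes $K$ large.
\end{remark}

\begin{remark}
\label{rem:correlated}
The proofs of Results \ref{res:mean} and \ref{res:tail} and of Theorem \ref{thm:main} apply to any positive definite matrices $V_{\bs}$ and $V_0$. They therefore cover correlated Gaussian errors with specified covariance matrices.
\end{remark}

\section{Illustrations}
\label{sec:illustrations}

\subsection{Linear regression and the squared exponential kernel}

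The two regression models in Section 4 of MB have
\[
\Sigma_{\bs}=\sigma^2_\beta g_nP_{\bs}+\sigma_f^2R_{\bs},\qquad g_n=O(p^{\omega_{\bs}}).
\]
Here $P_{\bs}$ is the orthogonal projection arising from Zellner's $g$-prior, $R_{\bs}$ is a squared exponential correlation matrix, and $\sigma_f=0$ for linear regression. In both cases $\operatorname{tr}(\Sigma_{\bs})\le n(\sigma^2_\beta g_n+\sigma_f^2)=O(n^{1+r\omega_{\bs}})$. By Remark \ref{rem:finite}, (A1) and (A2) imply (\ref{eq:main}) with a finite constant.

For linear regression with $\omega_{\bs}>0$ we can compute the constant. Let both models use the same $g_n$, and put $\kappa_n=1+\sigma^2_\beta g_n/\sigma^2_\epsilon=O(n^{r\omega_{\bs}})$. The eigenvalues of $V_{\bs}$ and $V_0$ lie in $[\sigma^2_\epsilon,\kappa_n\sigma^2_\epsilon]$, so those of $A$ lie in $[1/\kappa_n,\kappa_n]$. Thus (A2) holds, and Result \ref{res:mean} gives
\[
0\le2K-\Delta\le n(\kappa_n+\log\kappa_n)=o(n^{1+2r\omega_{\bs}}).
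\]
Under (A1) it follows that $\delta_{\bs}=\xi_{\bs}/2$, so the lower bound in (\ref{eq:main}) is attained.

\subsection{The role of the assumptions}
\label{subsec:role}

In the following examples $\sigma^2_\epsilon=1$, $\omega_{\bs}=0$ and $\bmu_0=\bzero$, and $\bone$ is the vector of $n$ ones.

\paragraph{A case in which (A3) fails.}
Take $V_{\bs}=V_0=nI_n$ and $\bmu_{\bs}=\sqrt n\,\bone$. Then $\Delta=n$ and $A=I_n$, while $\|\bmu_{\bs}\|^2=n^2$ violates (A3). Theorem \ref{thm:main} still applies, and gives $n^{-1}\log\BF\to-1/2$ almost surely.

\paragraph{An infinite constant.}
Take $V_0=I_n$ and $\bmu_{\bs}=\bone$. Let $V_{\bs}$ be diagonal, with $i$-th entry $1$ for odd $i$ and $i$ for even $i$. Then $\Delta=n/2+O(\log n)$, $\lambda_{\max}(A)=1$ and $\|\bmu_{\bs}\|^2=n$, so (A1)--(A3) all hold. However, $2K\ge\sum_{1\le j\le n/2}\{\log(2j)-1\}$, and so $\delta_{\bs}=\infty$.

\paragraph{Assumption (A2) cannot be dropped.}
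Let $y_i=\beta+\epsilon_i$, where $\beta\sim N(0,1)$ is independent of the errors, so that $V_0=I_n+\bone\bone^T$. Take $V_{\bs}=I_n$ and $\bmu_{\bs}=\bone$. Then (A1) and (A3) hold, but $\lambda_{\max}(A)=n+1$. With $\bar y_n$ the sample mean,
\[
\frac1n\log\BF=\frac{\log(n+1)}{2n}-\frac{n\,\bar y_n^2}{2(n+1)}+\bar y_n-\frac12
\stackrel{a.s.}{\longrightarrow}-\frac{(\beta-1)^2}2,
\]
and this limit is random.

\section{The case with many competing models}
\label{sec:many}

When $p$ grows, a statement about each model separately does not control the total evidence for wrong models. Since the bound in Result \ref{res:tail} is exponential, the same proof gives such control.

\begin{theorem}
\label{thm:many}
Let $\mathcal S_n$ be a nonrandom family of $N_n\ge1$ competing subsets, with $\log N_n=o(n)$. Suppose there is $c>0$ such that $n\Lambda_{n,\bs}\le c\Delta_{n,\bs}$ for all large $n$ and all $\bs\in\mathcal S_n$. Then, almost surely,
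\[
\max_{\bs\in\mathcal S_n}\left|\frac{\log\BF}{K_{n,\bs}}+1\right|\longrightarrow0
\qquad\text{and}\qquad
\limsup_n\frac1n\log\sum_{\bs\in\mathcal S_n}\BF\le-\frac1{2c}.
\]
\end{theorem}

\begin{proof}
For large $n$ and $\bs\in\mathcal S_n$, Result \ref{res:mean} gives $n\Lambda+\Delta\le2(1+c)K$ and $K\ge n/(2c)$. By Result \ref{res:tail}, the displayed maximum exceeds $2(1+c)\eta$ with probability at most $2N_ne^{-n\eta^2/8}$. This is summable for every $\eta\in(0,2]$, so the Borel--Cantelli lemma yields the first assertion. The sum in the second assertion is then at most $N_n\exp[-\{1-o(1)\}n/(2c)]$.
\end{proof}

\begin{remark}
There are at most $(p+1)^k$ subsets of size at most $k$. Since $p=O(n^r)$, the condition $\log N_n=o(n)$ holds whenever the largest subset in $\mathcal S_n$ has $o(n/\log n)$ elements.
\end{remark}

\section{Summary and conclusion}
\label{sec:conclusion}

The main theorem of MB follows from two facts valid for any pair of nondegenerate normal laws: the divergence is at least $\Delta/2$, and the log-Bayes factor lies within $\eta(n\Lambda+\Delta)$ of its mean except with exponentially small probability. Assumptions (A1) and (A2) make $n\Lambda$ at most a constant multiple of $\Delta$, and (A3) is not needed.

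As in MB, the data follow the marginal law of the true model, and (A1) requires the two prior means to differ. We have not addressed their further theorems on unknown error variance and hyperparameters, where the marginal laws are mixtures of normal laws.

\end{document}
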